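# Spectral Laws for Deep Neural Multi-Output Regression from a Bézout Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts $n$ targets together can share its layers among them, while $n$ separate networks cannot. The Unconstrained Feature Model (UFM) predicts what this sharing is worth, but it omits the inputs, the depth and the nonlinearity. We study two questions for ReLU networks of arbitrary depth $L$ and width, trained with weight decay: **(1)** does a spectrum still govern the training error? **(2)** how much can joint fitting gain over coordinate-wise fitting? We measure the area under the training-MSE curve, plotted against inverse weight decay. For large samples this area is the representation cost of the target. When the target is a two-layer ReLU network, we determine it from an explicit spectrum, up to a logarithm and a conditioning factor. For independent tasks of equal complexity, joint fitting gains at most a factor $2e$, whatever the depth and the number of tasks. For $n$ random tasks on a common $D$-dimensional input, the gain is $\max\{1,n/D\}^{1-2/L}$ up to absolute constants. The proofs rest on a Bézout-type inequality, which bounds the Jacobian-weighted number of solutions of $f_\theta(x)=y$ by the weight norm alone.

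## 1 Introduction

In multi-output regression, one input determines several continuous targets. These can be fitted by a single vector-valued network or by one network per coordinate. Andriopoulos et al. [2026] compare the two designs in the UFM, where the last hidden features are free variables. There, the joint training MSE is a function of the eigenvalues of the target covariance, and the coordinate-wise MSE is the same function of its diagonal entries. Sharing therefore never hurts, and it gains nothing when the targets are uncorrelated.

Their evidence that actual networks behave in this way is experimental. The obstacle to a proof is the lower bound. Good joint networks are easy to construct. It is much harder to exclude a deep network that routes many unrelated tasks through the same neurons, each in a different region of the input space. For Boolean circuits, this kind of reuse gives unbounded savings [Uhlig, 1974].

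The general lower bound available for deep ReLU networks uses the Jacobian at a single input [Jacot, 2023a]. It measures how steep a target is, but not how often it bends, and it can be too small by an unbounded factor. We prove a bound that adds up the contributions of all the points where several outputs bend together.

The paper makes three contributions:

- We prove a Bézout inequality for ReLU networks that does not depend on their widths.
- We use it to determine the depth-$L$ cost of two-layer targets from an explicit spectrum. On well-conditioned targets, additional ReLU layers are little better than additional linear layers.
- We quantify the gain of joint fitting for independent, random and correlated tasks, and the effect of whitening.

All results concern global minima of the training objective with noiseless targets. We prove nothing about test error.

## 2 Related work

### 2.1 Unconstrained feature models

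The UFM is due to Fang et al. [2021] and Mixon et al. [2022]. Andriopoulos et al. [2024, 2026] solve it for regression and derive the predictions examined here. Adding ReLU layers can change its conclusions: for classification, Súkeník et al. [2024] find nonlinear low-rank solutions that beat the collapsed one.

### 2.2 Representation cost

The least squared weight norm that represents a function is understood for two-layer ReLU networks [Savarese et al., 2019, Ongie et al., 2020, Shenouda et al., 2024]. It is also understood for deep linear networks [Dai et al., 2021], and for one ReLU layer preceded by linear layers [Parkinson et al., 2025]. Our upper bounds use architectures of this last kind.

For deep ReLU networks, Jacot [2023a] proves $\|\theta\|^2\ge L\sum_k s_k(Jf_\theta(x))^{2/L}$, where $s_k$ are the singular values. Jacot [2023b] expands the cost around infinite depth, and Ongie and Parhi [2026] develop the associated function spaces. Consider $n$ independent zigzags, each with $K$ knots and slopes in $\{0,\pm1\}$. The Jacobian bound is at most $Ln$, while we show that the cost has order $LnK^{2/L}$.

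### 2.3 Tropical and convex geometry

Zhang et al. [2018] and Montúfar et al. [2022] use Newton polytopes to bound the number of linear regions in terms of the widths. We use polytopes to bound a weighted number of roots in terms of the weights. The identity behind this, Lemma A.1, is the mixed-cell form of Bernstein's theorem [Bernstein, 1975, Huber and Sturmfels, 1995]. The new step is to apply it with one triangle per neuron, and to enlarge each triangle to a parallelogram so that the count factors over layers.

The matrix $\Gamma$ below is a depth-dependent version of the position of Lewis [1978]. Its construction by contraction follows Cohen and Peng [2015].

## 3 Network setup and spectral formula for the cumulative training MSE

Fix $L\ge2$ and let $\sigma(t)=\max\{t,0\}$. We consider networks
$$f_\theta(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)+b_L$$
from $\mathbb R^D$ to $\mathbb R^n$, with arbitrary finite widths. Put $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$. Biases are not penalized. We write $|\cdot|$ for the Euclidean norm.

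Let $f:\mathbb R^D\to\mathbb R^n$ be a continuous target. Let $x_1,x_2,\dots$ be dense in $\mathbb R^D$, as holds almost surely for samples from a distribution with full support. For weight decay $\beta>0$, set
$$\mathrm{MSE}(\theta)=\frac1M\sum_{i=1}^M|f_\theta(x_i)-f(x_i)|^2,\qquad V(\beta)=\inf_\theta\big\{\mathrm{MSE}(\theta)+\beta\|\theta\|^2\big\}.$$

**Proposition 3.1.** *For almost every $\beta$, all minimizing sequences have the same limiting training error $\mathrm{MSE}(\beta)$, and*
$$\int_0^\infty \mathrm{MSE}(\beta)\,\frac{d\beta}{\beta^2}=\lim_{\beta\downarrow0}\frac{V(\beta)}{\beta}=\lim_{\varepsilon\downarrow0}\inf\{\|\theta\|^2:\mathrm{MSE}(\theta)\le\varepsilon\}.\tag{1}$$
*This quantity is nondecreasing in $M$. Denote its limit by $\mathrm{CMSE}(f)$. If the limit is finite, there are networks with $f_{\theta_M}\to f$ locally uniformly and $\limsup\|\theta_M\|^2\le\mathrm{CMSE}(f)$.*

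We call CMSE the *cumulative training MSE*. It is both the area under a full weight-decay sweep and the representation cost of $f$.

For comparison, let $\lambda_i$ be the eigenvalues of the target covariance $\Sigma$. The UFM with both penalties equal to $\beta$ has MSE $\sum_i\min\{\beta^2,\lambda_i\}$ [Andriopoulos et al., 2026, Theorem 3.1]. Its cumulative MSE is therefore $2\operatorname{tr}\Sigma^{1/2}$.

For vectors $a_S=(a_j)_{j\in S}$, let $\operatorname{vol}(a_S)$ be the square root of their Gram determinant. Define
$$P_k(\theta)=\sum_{S_1,\dots,S_{L-1}}\operatorname{vol}(\text{rows }S_1\text{ of }W_1)\prod_{\ell=2}^{L-1}\big|\det W_\ell[S_\ell,S_{\ell-1}]\big|\;\operatorname{vol}(\text{columns }S_{L-1}\text{ of }W_L),$$
where $S_\ell$ ranges over the sets of $k$ neurons in hidden layer $\ell$. For $k=1$ this is a path norm in the sense of Neyshabur et al. [2015].

**Theorem 3.2 (Bézout inequality).**

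(i) *Every network satisfies*
$$\|\theta\|^2\ge L\,(k!)^{1/k}\,P_k(\theta)^{2/(kL)}.\tag{2}$$

(ii) *Every network with $k$ inputs and $k$ outputs satisfies, for all $y\in\mathbb R^k$,*
$$\sum_{x:\,f_\theta(x)=y}|\det Jf_\theta(x)|\le P_k(\theta),\tag{3}$$
*where the sum is over the solutions at which $f_\theta$ is differentiable.*

(iii) *If such networks $f_{\theta_i}$ converge locally uniformly to $F$, then (3) holds for $F$ with right-hand side $\liminf_iP_k(\theta_i)$.*

Inequality (3) is attained for every $k$ and $L$. Pass each coordinate through the maps $t\mapsto\sigma(t)+\sigma(-t)-2^{-\ell}$ for $\ell=1,\dots,L-1$. At $y=0$, both sides equal $2^{k(L-1)}$.

We now take the target to be a *teacher*
$$f(x)=b+\sum_{j=1}^m v_j\,\sigma(u_j\cdot x+c_j),\qquad u_j\in\mathbb R^D\setminus\{0\},\quad v_j\in\mathbb R^n\setminus\{0\}.\tag{4}$$
Call it *generic* if, whenever $\operatorname{vol}(u_S)\operatorname{vol}(v_S)>0$ and $i\notin S$, the vector $(u_i,c_i)$ is outside the span of $\{(u_j,c_j)\}_{j\in S}$. For any weights, this holds for almost all biases. Put
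$$P_k(f)=\sum_{|S|=k}\operatorname{vol}(u_S)\operatorname{vol}(v_S).$$

**Theorem 3.3.** *For every generic teacher, every $L\ge2$ and every $k\ge1$,*
$$\mathrm{CMSE}(f)\ \ge\ \frac L2\,(k!)^{1/k}P_k(f)^{2/(kL)}\ \ge\ \frac{Lk}{2e}\,P_k(f)^{2/(kL)}.\tag{5}$$

To turn this into a spectral formula, choose one of two descriptions of the teacher:

- the *output side*, with $z_j=|u_j|v_j$ and $a_j=u_j/|u_j|$;
- the *input side*, with $z_j=|v_j|u_j$ and $a_j=v_j/|v_j|$.

Let $E$ be the span of the $z_j$, and let $r=\dim E$. Define
$$\alpha=\min\{\operatorname{vol}(a_S)^{1/|S|}:S\neq\emptyset,\ \operatorname{vol}(z_S)>0\}.$$

**Theorem 3.4.** *There is a unique positive definite operator $\Gamma$ on $E$ such that*
$$\Gamma^{L-1}=\sum_{j=1}^m\frac{z_jz_j^T}{|\Gamma^{1-L/2}z_j|}.\tag{6}$$
*Let $\gamma_1\ge\dots\ge\gamma_r$ be its eigenvalues. If the teacher is generic, then*
$$\frac{\alpha^{2/L}}{2e}\,L\max_k k\gamma_k\ \le\ \mathrm{CMSE}(f)\ \le\ L\sum_k\gamma_k.\tag{7}$$
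*The two bounds differ by a factor of at most $2e\,\alpha^{-2/L}(1+\log r)$.*

For almost all weights, $\alpha>0$ on the output side if $n\le D$, and on the input side if $D\le n$. Two standard models have $\alpha=1$:

- arbitrary linear mixtures of ridge functions along orthogonal directions, on the output side;
- one ridge function per output, along arbitrary directions, on the input side.

If the $z_j$ lie along orthogonal axes, with total length $\tau_k$ on axis $k$, then $\gamma_k=\tau_k^{2/L}$. With $\tau_k=\sqrt{\lambda_k}$ and $L=2$, the upper bound in (7) is the UFM value.

## 4 Joint-output versus coordinate-wise deep regression

Write $\mathrm{CMSE}(\text{multi})=\mathrm{CMSE}(f)$. For $n$ separate networks of the same depth, write $\mathrm{CMSE}(n\text{-single})=\sum_i\mathrm{CMSE}(f_i)$. The *gain* of joint fitting is
$$\mathcal G=\mathrm{CMSE}(n\text{-single})\,/\,\mathrm{CMSE}(\text{multi}).$$

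Placing the separate networks side by side shows that the joint objective is at most the sum of the separate objectives. As Andriopoulos et al. [2026] point out, this does not order the MSEs at a given $\beta$. By (1), it does order their integrals, so $\mathcal G\ge1$. The question is how large $\mathcal G$ is.

Define the *complexity* of task $i$ as $\tau_i=\sum_j|(v_j)_i|\,|u_j|$, and assume $\tau_1\ge\dots\ge\tau_n>0$. For a generic teacher, Theorem 3.3 with $k=1$ and the upper bound in (7) give
$$\tfrac12L\sum_i\tau_i^{2/L}\le\mathrm{CMSE}(n\text{-single})\le L\sum_i\tau_i^{2/L}.\tag{8}$$

Call the tasks *independent* if each $f_i$ is a scalar teacher with pairwise distinct hyperplanes $\{u_j\cdot x+c_j=0\}$, and the weights $u_j$ of different tasks lie in mutually orthogonal subspaces. Each task may have any dimension and any number of neurons.

**Theorem 4.1 (direct sum).** *For independent tasks and every depth,*
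$$1\le\mathcal G\le 2e\,\min\big\{(\tau_1/\tau_n)^{2/L},\ 1+\log n\big\}.$$
*In particular, $\mathcal G\le2e$ for tasks of equal complexity.*

Thus the UFM prediction of no gain holds for independent tasks, up to a constant or a logarithm. The next result lets unrelated tasks read the same input.

**Theorem 4.2.** *Fix $n$, $D$ and $\tau>0$. Let*
$$f_i(x)=\frac\tau m\sum_{j=1}^m\pm\,\sigma(w_{ij}\cdot x+c_{ij}),$$
*with arbitrary signs. The $w_{ij}$ are uniform on the unit sphere, the $c_{ij}$ have densities, and all are independent. With probability tending to one as $m\to\infty$, for every $L\ge2$,*
$$\tfrac12\max\{1,n/D\}^{1-2/L}\le\mathcal G\le2e^2\max\{1,n/D\}^{1-2/L}.$$

So these tasks gain more than a constant from sharing exactly when $L\ge3$ and the outputs greatly outnumber the input dimensions. For correlated tasks, the comparison between eigenvalues and diagonal entries reappears.

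**Theorem 4.3.** *Let $f$ be a generic teacher in which each neuron feeds one output, and the weights $u_j$ of output $i$ are parallel to a unit vector $w_i$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the matrix $C_{ii'}=\tau_i\tau_{i'}\,w_i\cdot w_{i'}$. Then*
$$\frac{L}{2e}\max_k k\mu_k^{1/L}\le\mathrm{CMSE}(\text{multi})\le n^{1/L}L\sum_k\mu_k^{1/L},$$
$$\frac L2\sum_iC_{ii}^{1/L}\le\mathrm{CMSE}(n\text{-single})\le L\sum_iC_{ii}^{1/L}.$$

## 5 Target preprocessing in deep multi-output regression

Let the inputs be standard Gaussian. Let $g_1,\dots,g_n$ be independent tasks with mean zero, variance one and common complexity $\tau$. Fix an orthonormal basis $q_1,\dots,q_n$ and variances $\lambda_1\ge\dots\ge\lambda_n>0$ with average $\bar\lambda$. For a permutation $\pi$, the target
$$f^\pi=\sum_i\sqrt{\lambda_{\pi(i)}}\;g_i\,q_i$$
has covariance eigenvalues $\lambda_i$.

Whitening by the population covariance gives $\sum_ig_iq_i$ for every $\pi$. We train on this target, map the predictions back, and average the original-scale MSE over $\pi$. Let $\mathrm{CMSE}(\text{de-whiten})$ be the cumulative value of this average.

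**Theorem 5.1.** *For every $\pi$,*
$$\frac{\bar\lambda^{1-1/L}}{2e}\le\frac{\sum_k\lambda_k}{2e\sum_k\lambda_k^{1/L}}\le\frac{\mathrm{CMSE}(\text{de-whiten})}{\mathrm{CMSE}(f^\pi)}\le\frac{2e\sum_k\lambda_k}{\max_kk\lambda_k^{1/L}}\le4e\,\lambda_1^{1-1/L}.$$

Whitening therefore lowers the cumulative error when all variances are small, and raises it when their average is large. The UFM predicts the same two signs.

## 6 Discussion

The results keep the spectral form of the UFM but change the matrix. The covariance weights a feature by its variance. A deep network pays for the total change in its slope. When the two are proportional, as in Section 5, the covariance is the right diagnostic.

Otherwise it can mislead. Take $n$ mean-zero piecewise linear functions of one Gaussian coordinate, with disjoint compact supports and equal complexity. Their covariance is diagonal, so the UFM predicts no gain. The matrix $C$ has rank one, and Theorem 4.3 gives $\mathcal G\ge\frac12n^{1-2/L}$.

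The upper bound in (7) uses only one nonlinear layer, so the theorem limits what composing nonlinearities can save. Some saving is possible. The tent $\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ has $\gamma_1=4^{2/L}$. It also equals $\sigma(1-\sigma(t)-\sigma(-t))$, which costs only $L\,2^{2/L}$ for $L\ge3$. The upper bound is therefore not an identity.

Theorem 3.2 also applies beyond two-layer targets. Suppose that almost every point of $[0,1]^n$ has at least $K$ preimages in $[0,1]^n$ under $f_\theta$. The area formula, Cauchy–Schwarz and (10) below give $K^2\le P_n(\theta)$. Hence
$$\|\theta\|^2\ge(Ln/e)\,K^{4/(nL)}.$$
The Jacobian bound gives half this exponent. For $K=q^n$, take $n$ zigzags with $q$ pieces each. They have complexity at most $2q^2$, so Lemma A.2 matches the bound within a factor $2^{2/L}e$. Folding space layer by layer saves exponentially many neurons [Montúfar et al., 2014, Telgarsky, 2016]. At equal depth, it saves at most a constant factor in weight decay.

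## 7 Limitations

The theorems describe the integrated training MSE as $M\to\infty$ at fixed depth. They do not compare MSEs at a single weight decay, and they give no sample size. The order of limits matters, since very deep networks can fit a fixed sample through a one-dimensional bottleneck [Jacot, 2023a]. Penalizing the biases preserves the lower bounds on CMSE but changes the upper bounds.

We do not know the best constant in Theorem 4.1, or whether its logarithm is needed. For a handful of outputs, the trivial bound $\mathcal G\le n$ is stronger. For ill-conditioned teachers, Theorem 3.3 still holds, but we have no matching construction.

## 8 Conclusion

A Bézout inequality limits how much a deep ReLU network can reuse its weights across outputs. It gives a spectral formula for the cumulative training error of two-layer targets at every depth. Joint fitting gains little on independent tasks. It can gain polynomially when many tasks depend on few input directions, even if the targets are uncorrelated.

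## References

G. Andriopoulos, Z. Dong, L. Guo, Z. Zhao, and K. W. Ross. The prevalence of neural collapse in neural multivariate regression. *NeurIPS*, 2024.

G. Andriopoulos, B. Adhikari, S. J. Basnet, J. Guevara, L. Guo, and K. W. Ross. Spectral insights from the unconstrained feature model for neural multi-output regression. *NeurIPS*, 2026.

D. N. Bernstein. The number of roots of a system of equations. *Functional Analysis and Its Applications*, 9, 1975.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Z. Dai, M. Karzand, and N. Srebro. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model. *PNAS*, 118, 2021.

B. Huber and B. Sturmfels. A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation*, 64, 1995.

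A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023a.

A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 20, 2022.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

G. Ongie and R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

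G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

S. Parkinson, G. Ongie, and R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. *SIAM Journal on Mathematics of Data Science*, 2025.

P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak. Variation spaces for multi-output neural networks. *JMLR*, 25, 2024.

P. Súkeník, C. Lampert, and M. Mondelli. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? *NeurIPS*, 2024.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15, 1974.

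L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## A Proofs

### A.1 Proof of Proposition 3.1

The function $V$ is concave, and it is bounded by the MSE of a constant predictor. Suppose it is differentiable at $\beta$. Along a minimizing sequence, $\|\theta\|^2$ is bounded. Each limit point $\rho$ of these norms satisfies
$$V(\beta')\le V(\beta)+(\beta'-\beta)\rho\quad\text{for all }\beta'>0,$$
so $\rho=V'(\beta)$. Thus $\mathrm{MSE}(\beta)=V-\beta V'=-\beta^2(V/\beta)'$. Integrating gives the first equality in (1).

Let $R(\varepsilon)$ be the infimum in (1), and let $R$ be its increasing limit as $\varepsilon\downarrow0$. For every $\varepsilon>0$,
$$\min\{\varepsilon,\beta R(\varepsilon)\}\le V(\beta)\le\varepsilon+\beta R.$$
This gives the second equality. An MSE of at most $\varepsilon$ on $M+1$ points implies an MSE of at most $2\varepsilon$ on the first $M$. Hence $R$ is nondecreasing in $M$.

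Finally, choose $\theta_M$ with $\|\theta_M\|^2\le\mathrm{CMSE}(f)+1/M$ and MSE at most $M^{-3}$ on $M$ points. Then $f_{\theta_M}(x_i)\to f(x_i)$ for every $i$. The Lipschitz constants are at most $(\|\theta_M\|^2/L)^{L/2}$, which is bounded. Since the $x_i$ are dense, the convergence is locally uniform. □

### A.2 Proof of Theorem 3.2

*Proof of (i).* Let $A_\ell$ be the matrix of absolute values of the $k\times k$ minors of $W_\ell$. By Cauchy–Binet, $\|A_\ell\|_F^2$ is the $k$-th elementary symmetric function of the squared singular values of $W_\ell$. It is therefore at most $\|W_\ell\|_F^{2k}/k!$.

We can write $P_k(\theta)=p^TA_{L-1}\cdots A_2\,p'$, where $p$ and $p'$ list the volumes in the definition. Cauchy–Binet gives $|p|=\|A_L\|_F$ and $|p'|=\|A_1\|_F$. By the AM–GM inequality,
$$P_k(\theta)\le\prod_\ell\|A_\ell\|_F\le(k!)^{-L/2}\big(\|\theta\|^2/L\big)^{kL/2}.\qquad\square$$

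For compact convex sets $K_1,\dots,K_N\subset\mathbb R^N$, the volume of $\sum_jt_jK_j$ is a polynomial in $t\ge0$. Let $\mathrm{MV}(K_1,\dots,K_N)$ be the coefficient of $t_1\cdots t_N$. This mixed volume is nonnegative. In each argument it is translation invariant, monotone under inclusion, and additive under Minkowski sums. For segments $[0,a_j]$ it equals $|\det(a_1,\dots,a_N)|$ [Schneider, 2014, Section 5.1].

**Lemma A.1.** *Let each of $\varphi_1,\dots,\varphi_N$ be a maximum of finitely many affine functions on $\mathbb R^N$. Let $\Delta_j$ be the convex hull of the gradients of the affine functions defining $\varphi_j$. Then*
$$\sum_{p\in\mathbb R^N}\mathrm{MV}\big(\partial\varphi_1(p),\dots,\partial\varphi_N(p)\big)=\mathrm{MV}(\Delta_1,\dots,\Delta_N),$$
*and only finitely many terms are nonzero.*

*Proof.* For $t>0$, put $\Phi=\sum_jt_j\varphi_j$ and $\Delta=\sum_jt_j\Delta_j$. The subdifferentials $\partial\Phi(p)=\sum_jt_j\partial\varphi_j(p)$ form a finite family of subsets of $\Delta$. They cover $\Delta$: for $q\in\Delta$, the polyhedral function $\Phi(p)-q\cdot p$ is bounded below and so attains its minimum.

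If $q$ is interior to $\partial\Phi(p)$, then $p$ is the only minimizer. Hence the set $\mathcal V$ of points with full-dimensional subdifferential is finite, and
$$\sum_{p\in\mathcal V}\operatorname{Vol}(\partial\Phi(p))=\operatorname{Vol}(\Delta).$$
The set $\mathcal V$ does not depend on $t$, and for $p\notin\mathcal V$ the volume polynomial vanishes. Compare the coefficients of $t_1\cdots t_N$. □

*Proof of (ii).* Treat the input $x$ and all hidden activations $h_j$ as independent coordinates of a point $p=(x,h)\in\mathbb R^N$. Each preactivation $\zeta_j$ and each output $o_i$ is an affine function of $p$ that depends only on the preceding layer. Define $N$ convex functions:
$$\varphi_j=\max\{0,\zeta_j,h_j\}\ \text{ for each neuron},\qquad\psi_i=\max\{0,o_i-y_i\}\ \text{ for each output}.$$

**Step 1: each solution contributes its Jacobian.** Let $f_\theta(x)=y$, with $f_\theta$ differentiable at $x$. Let $p$ consist of $x$ and its actual activations.

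The point $x$ lies in the closure of a full-dimensional convex region on which the activation pattern $\chi_j=\mathbf 1\{\zeta_j>0\}$ is constant. With $\chi^{(\ell)}$ the diagonal pattern matrix of layer $\ell$,
$$Jf_\theta(x)=W_L\chi^{(L-1)}W_{L-1}\cdots\chi^{(1)}W_1.$$

By continuity, $h_j=\zeta_j\ge0$ at $p$ if $\chi_j=1$, and $h_j=0\ge\zeta_j$ if $\chi_j=0$. In both cases $\partial\varphi_j(p)$ contains the segment $[\chi_j\nabla\zeta_j,\nabla h_j]$. Also $\partial\psi_i(p)=[0,\nabla o_i]$.

By monotonicity, the term of $p$ in Lemma A.1 is at least the absolute determinant of the matrix with rows $\nabla h_j-\chi_j\nabla\zeta_j$ and $\nabla o_i$. The block formed by the neuron rows and the $h$-columns is unit triangular. Its Schur complement is $Jf_\theta(x)$. So the term is at least $|\det Jf_\theta(x)|$. Distinct solutions give distinct points $p$.

**Step 2: the total factors over layers.** The polytope of $\varphi_j$ satisfies
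$$\operatorname{conv}\{0,\nabla\zeta_j,\nabla h_j\}\subset[0,\nabla\zeta_j]+[0,\nabla h_j].$$
Lemma A.1, monotonicity and additivity now give
$$\sum_{x:\,f_\theta(x)=y}|\det Jf_\theta(x)|\le\sum_S\Big|\det\big((\nabla\zeta_j)_{j\in S},(\nabla h_j)_{j\notin S},(\nabla o_i)_{i\le k}\big)\Big|,\tag{9}$$
where $S$ ranges over all sets of hidden neurons.

Let $S_\ell$ be the part of $S$ in layer $\ell$, and put $S_0=S_L=\{1,\dots,k\}$. Expand along the unit rows $\nabla h_j$. The remaining square matrix is block diagonal, with blocks $W_\ell[S_\ell,S_{\ell-1}]$ for $\ell=1,\dots,L$. It is singular unless every block is square, that is, unless $|S_\ell|=k$ for all $\ell$. The right-hand side of (9) is therefore $P_k(\theta)$. □

*Proof of (iii).* Integrating (3) over a measurable set $B$ and using the area formula gives
$$\int_{f_\theta^{-1}(B)}|\det Jf_\theta|^2\,dx\le\operatorname{Vol}(B)\,P_k(\theta).\tag{10}$$

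Take finitely many solutions $x_a$ of $F(x)=y$ with invertible Jacobians $J_a$. Fix $\varepsilon\in(0,1)$, and let $B_\rho$ be the closed ball of radius $\rho$ about zero. For small $\rho$, the sets $\Omega_a=x_a+J_a^{-1}B_\rho$ are disjoint, and for all large $i$,
$$|f_{\theta_i}(x)-y-J_a(x-x_a)|\le\varepsilon\rho\quad\text{on }\Omega_a.$$
It follows that
$$y+B_{(1-\varepsilon)\rho}\subset f_{\theta_i}(\Omega_a)\subset y+B_{(1+\varepsilon)\rho},$$
where the first inclusion uses Brouwer's fixed-point theorem. By the area formula and Cauchy–Schwarz,
$$\int_{\Omega_a}|\det Jf_{\theta_i}|^2\ge\frac{\big((1-\varepsilon)^k\operatorname{Vol}B_\rho\big)^2}{\operatorname{Vol}\Omega_a}=(1-\varepsilon)^{2k}\operatorname{Vol}(B_\rho)\,|\det J_a|.$$
Summing over $a$ and using (10) gives
$$(1-\varepsilon)^{2k}\sum_a|\det J_a|\le(1+\varepsilon)^kP_k(\theta_i).$$
Let $i\to\infty$, then let $\varepsilon\to0$, and take the supremum over finite sets of solutions. □

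### A.3 Proof of Theorem 3.3

The teacher takes different values at the different intersections of its hyperplanes. We first construct a difference operator that turns all these intersections into solutions of one equation.

Assume $R=\mathrm{CMSE}(f)<\infty$, and take $\theta_M$ from Proposition 3.1. Fix $\eta\in(0,1)$. For $\delta\in\mathbb R^D$, define
$$(Tg)(x)=g(x+\eta\delta)-g(x-\eta\delta)-\eta\,[g(x+\delta)-g(x-\delta)].$$

**Step 1: the cost of $T$.** By homogeneity, $\eta f_\theta$ is computed with weights $\eta^{1/L}W_\ell$ and suitable biases. So $Tf_{\theta_M}$ is computed by four parallel copies of the network, two of them rescaled. They form a depth-$L$ network $\tilde\theta_M$ with
$$\|\tilde\theta_M\|^2=(2+2\eta^{2/L})\|\theta_M\|^2.\tag{11}$$
Only its biases depend on $\delta$.

**Step 2: the effect of $T$ on a neuron.** Put $s_j=u_j\cdot x+c_j$ and $d_j=u_j\cdot\delta$. Direct evaluation gives
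$$T\sigma(s_j)=\begin{cases}0,&|s_j|\ge|d_j|,\\(1-\eta)\operatorname{sign}(d_j)\,s_j,&|s_j|\le\eta|d_j|.\end{cases}\tag{12}$$
The operator $T$ also annihilates constants.

**Step 3: restriction to a random plane.** Let $x_0\in\mathbb R^D$, $A\in\mathbb R^{D\times k}$ and $Q\in\mathbb R^{k\times n}$ have independent standard Gaussian entries. For $|S|=k$, let $U_S$ have rows $u_j$ and let $V_S$ have columns $v_j$, for $j\in S$.

Suppose $\operatorname{vol}(u_S)\operatorname{vol}(v_S)>0$. Almost surely $U_SA$ is invertible, so there is a unique point $x_S=x_0+A\xi_S$ at which $s_j=0$ for all $j\in S$. Almost surely $s_i(x_S)\ne0$ for every $i\notin S$:

- If $u_i$ is in the span of $u_S$, this follows from genericity.
- Otherwise $(s_j(x_0))_{j\in S\cup\{i\}}$ is a nondegenerate Gaussian vector in $\mathbb R^{k+1}$. It almost surely avoids the range of $U_{S\cup\{i\}}A$.

In particular, the points $\xi_S$ are distinct.

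Given $(x_0,A,Q)$, choose a small $\delta$ such that all $d_i\ne0$ and $|d_i|<|s_i(x_S)|$ for all such $S$ and $i\notin S$. Set $F(\xi)=Q\,(Tf)(x_0+A\xi)$. By (12), near $\xi_S$,
$$F(\xi)=(1-\eta)\,QV_S\operatorname{diag}(\operatorname{sign}d_j)_{j\in S}\,U_SA\,(\xi-\xi_S).$$

The function $F$ is the locally uniform limit of the networks $\xi\mapsto Qf_{\tilde\theta_M}(x_0+A\xi)$. Let $Z_M$ be their values of $P_k$. These do not depend on $\delta$ or $x_0$. Theorem 3.2(iii) with $y=0$ gives, almost surely,
$$(1-\eta)^k\sum_{|S|=k}|\det U_SA|\,|\det QV_S|\le\liminf_MZ_M.\tag{13}$$

**Step 4: averaging.** Let $\kappa_k>0$ be the expected absolute determinant of a $k\times k$ standard Gaussian matrix. For any matrix $U$ with $k$ rows,
$$\mathbb E|\det UA|=\kappa_k\operatorname{vol}(\text{rows of }U),$$
and likewise for $Q$. The sum in (13) thus has expectation $\kappa_k^2P_k(f)$, and $\mathbb EZ_M=\kappa_k^2P_k(\tilde\theta_M)$. By Fatou's lemma,
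$$(1-\eta)^kP_k(f)\le\liminf_MP_k(\tilde\theta_M).$$
Together with (2) and (11), this gives
$$(2+2\eta^{2/L})R\ge L\,(k!)^{1/k}(1-\eta)^{2/L}P_k(f)^{2/(kL)}.$$
Let $\eta\to0$ and use $k!\ge(k/e)^k$. □

### A.4 Proof of Theorem 3.4

**Lemma A.2.** *Let $G$ be positive definite on $E$, and put $y_j=G^{1-L/2}z_j$. On any bounded set, $f$ is computed by a depth-$L$ network with*
$$\|\theta\|^2=L\Big[(\operatorname{tr}G)^{L-2}\Big(\sum_j|y_j|\Big)^2\Big]^{1/L}.$$

*Proof.* Extend $G^{1/2}$ by zero on $E^\perp$. On the output side,
$$f(x)-b=(G^{1/2})^{L-2}\sum_j\frac{y_j}{|y_j|^{1/2}}\;\sigma\Big(|y_j|^{1/2}\big(a_j\cdot x+c_j/|u_j|\big)\Big).$$
On the input side,
$$f(x)-b=\sum_j|y_j|^{1/2}a_j\;\sigma\Big(\frac{y_j\cdot(G^{1/2})^{L-2}x+|v_j|c_j}{|y_j|^{1/2}}\Big).$$

On a bounded set, a ReLU layer acts as the identity if a large bias is added and then removed in the next layer. Each expression is thus a depth-$L$ network. Two of its matrices have squared norm $\sum_j|y_j|$, and the other $L-2$ have squared norm $\operatorname{tr}G$. Rescale the layers by positive factors with product one, adjusting the biases, so that all $L$ norms are equal. □

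**Existence and uniqueness.** For $L=2$, equation (6) is explicit. For $L\ge3$, put $H=\Gamma^{L-2}$. Then (6) reads $H=\Psi(H)$, where
$$\Psi(H)=\Big(\sum_j\frac{z_jz_j^T}{(z_j^TH^{-1}z_j)^{1/2}}\Big)^{(L-2)/(L-1)}.$$
Powers with exponent in $[0,1]$ are operator monotone. So $H\preceq tH'$ with $t\ge1$ implies $\Psi(H)\preceq t^{1/2}\Psi(H')$. Hence $\Psi$ is a contraction of the positive definite cone in the complete Thompson metric
$$d(H,H')=\log\min\{t\ge1:H\preceq tH',\ H'\preceq tH\}.$$
It therefore has a unique fixed point.

**Upper bound.** Put $y_j=\Gamma^{1-L/2}z_j$. Multiplying (6) on both sides by $\Gamma^{1-L/2}$ gives
$$\Gamma=\sum_jy_jy_j^T/|y_j|.\tag{14}$$
Thus $\sum_j|y_j|=\operatorname{tr}\Gamma$. Lemma A.2 with $G=\Gamma$ and (1) give $\mathrm{CMSE}(f)\le L\operatorname{tr}\Gamma$.

**Lower bound.** Let $\Pi$ give the coordinates along the top $k$ eigenvectors of $\Gamma$, and put $p=\gamma_1\cdots\gamma_k$. For $|S|=k$, Hadamard's inequality gives
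$$\operatorname{vol}(z_S)\ge|\det\Pi z_S|=p^{L/2-1}|\det\Pi y_S|\ge p^{L/2-1}\frac{(\det\Pi y_S)^2}{\prod_{j\in S}|y_j|}.$$
By Cauchy–Binet and (14), the last fractions sum over $S$ to $\det(\Pi\Gamma\Pi^T)=p$. Therefore
$$P_k(f)=\sum_{|S|=k}\operatorname{vol}(a_S)\operatorname{vol}(z_S)\ge\alpha^kp^{L/2}\ge\alpha^k\gamma_k^{kL/2}.$$
Theorem 3.3 now gives the lower bound in (7). Finally, $\sum_k\gamma_k\le(\max_kk\gamma_k)\sum_{k\le r}1/k$, which proves the last claim. □

### A.5 Proofs of Theorems 4.1–4.3

*Proof of Theorem 4.1.* Combine the tasks into one teacher, with each $v_j$ along a coordinate axis. If $\operatorname{vol}(v_S)>0$, then $S$ contains at most one neuron of each task, and the vectors $u_S$ are orthogonal.

Suppose that another $(u_i,c_i)$ lay in the span of the $(u_j,c_j)$ with $j\in S$. Orthogonality would make it a multiple of the one from its own task, which contradicts the distinctness of the hyperplanes. So the teacher is generic, and
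$$P_k(f)=\sum_{|I|=k}\prod_{i\in I}\tau_i\ge\tau_k^k.$$
Theorem 3.3 gives
$$\mathrm{CMSE}(\text{multi})\ge\frac L{2e}\max_kk\,\tau_k^{2/L}.\tag{15}$$
Compare this with (8). Taking $k=n$ gives $\mathcal G\le2e(\tau_1/\tau_n)^{2/L}$. Summing $L\tau_k^{2/L}\le2e\,\mathrm{CMSE}(\text{multi})/k$ over $k$ gives $\mathcal G\le2e(1+\log n)$. □

*Proof of Theorem 4.2.* The teacher is almost surely generic. Let $k=\min\{n,D\}$. For independent uniform unit vectors $w_1,\dots,w_k$, the volume is at most one, and Gram–Schmidt gives
$$\mathbb E\operatorname{vol}(w_1,\dots,w_k)\ge\mathbb E\operatorname{vol}(w_1,\dots,w_k)^2=\prod_{i=0}^{k-1}\Big(1-\frac iD\Big)\ge\frac{k!}{k^k}>e^{-k}.$$
Hence
$$\mathbb EP_k(f)=\binom nk\tau^k\,\mathbb E\operatorname{vol}(w_1,\dots,w_k)>\Big(\frac{n\tau}{ek}\Big)^k,$$
and this expectation does not depend on $m$.

Changing one of the $nm$ directions changes $P_k(f)$ by $O(1/m)$. By the Efron–Stein inequality, its variance is $O(1/m)$. So $P_k(f)\ge(n\tau/(ek))^k$ with probability tending to one. On this event,
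$$\frac{Lk}{2e}\Big(\frac{n\tau}{ek}\Big)^{2/L}\le\mathrm{CMSE}(\text{multi})\le Lk\Big(\frac{n\tau}k\Big)^{2/L}.$$
The lower bound is Theorem 3.3. The upper bound is Lemma A.2 with $G=I$, on the side where $\dim E\le k$. Compare with (8) and use $e^{2/L}\le e$. □

*Proof of Theorem 4.3.* Summing over the neurons within each task gives
$$P_k(f)=\sum_{|I|=k}\det(C[I,I])^{1/2}\ge\Big(\sum_{|I|=k}\det C[I,I]\Big)^{1/2}\ge(\mu_1\cdots\mu_k)^{1/2}.$$
The lower bound follows from Theorem 3.3.

For the upper bound, put $K=\sum_i\tau_i^2w_iw_i^T$. It has the same nonzero eigenvalues as $C$. Apply Lemma A.2 on the input side with $G=K^{1/L}$. By Cauchy–Schwarz,
$$\Big(\sum_j|y_j|\Big)^2=\Big(\sum_i\tau_i|G^{1-L/2}w_i|\Big)^2\le n\operatorname{tr}(G^{2-L}K)=n\operatorname{tr}G^2\le n(\operatorname{tr}G)^2.$$
The cost is thus at most $n^{1/L}L\operatorname{tr}K^{1/L}$. The coordinate-wise bounds are (8), since $C_{ii}=\tau_i^2$. □

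### A.6 Proof of Theorem 5.1

A whitened residual $\rho$ has original-scale squared norm $\sum_i\lambda_{\pi(i)}(q_i\cdot\rho)^2$. The average over $\pi$ is $\bar\lambda|\rho|^2$. So
$$\mathrm{CMSE}(\text{de-whiten})=\bar\lambda\;\mathrm{CMSE}\Big(\sum_ig_iq_i\Big).$$

Orthogonal maps of the outputs preserve CMSE, so we may take the $q_i$ to be the coordinate vectors. The whitened and raw targets then consist of independent tasks, with complexities $\tau$ and $\tau\sqrt{\lambda_k}$ respectively. Put $Z=L\tau^{2/L}$ and $w=\max_kk\lambda_k^{1/L}$. From (8), (15) and $\mathcal G\ge1$,
$$\frac Z{2e}\sum_k\lambda_k\le\mathrm{CMSE}(\text{de-whiten})\le Z\sum_k\lambda_k,\qquad\frac{Zw}{2e}\le\mathrm{CMSE}(f^\pi)\le Z\sum_k\lambda_k^{1/L}.$$
These give the two inner inequalities. The first inequality follows from $\sum_k\lambda_k^{1/L}\le n\bar\lambda^{1/L}$. For the last one,
$$\sum_k\lambda_k\le\int_0^\infty\min\{\lambda_1^{1/L},w/t\}^L\,dt=\frac L{L-1}\,w\,\lambda_1^{1-1/L}\le2w\,\lambda_1^{1-1/L}.\qquad\square$$
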